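# Advance Notice Reduces Real-Time Packing to Online Packing

Claude

*Autonomous unpublished manuscript*

## Abstract

Borodin, He and Mottu showed that on one machine with proportional weights, announcing jobs in advance can take the place of preemption. They asked whether the same is true of other real-time problems. We give an answer for all downward-closed packing problems.

Suppose that the online version of a packing problem, in which accepted requests stay forever, has a $1/c$-competitive randomized algorithm. Suppose also that each job is an interval, and that a job of length $p$ is announced at least $tp$ before its release, where $0<t\le1$. We construct a randomized non-preemptive real-time algorithm with ratio $\Omega(1/(c\log(2/t)))$ for proportional weights and $\Omega(t/c)$ for all C-Benevolent weights. At $t=1$ the ratio is $1/(9c)$, whatever the range of processing times. If the online algorithm is a uniform mixture of $k$ deterministic algorithms, the asymptotic bounds extend to arbitrary slack, with $c+k$ in place of $c$. For such mixtures, slack $tp$ can also replace the notice. In the worst case over packing problems, the dependence on $c$ and $t$ is optimal.

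We show that no analogous reduction exists for preemption with revoking or restarting. For call admission with small bandwidths and proportional weights, we give a deterministic algorithm with advance notice whose ratio is optimal up to a constant.

## 1 Introduction

In throughput maximization, jobs compete over time for one machine. Many other real-time problems differ from it only in which sets of jobs may run together: calls share the links of a network, for example, and tasks share eligible servers. We treat all such problems at once.

A *packing system* $\Pi$ has a set of *requests*. Each request $q$ has a value $v(q)\ge0$ and a finite set of *options*, such as machines or routes. A *placement* is a request together with one of its options. The system declares certain finite multisets of placements *feasible*. We assume only that the empty multiset is feasible and that feasibility is preserved under deletions. For a sequence $\sigma$ of requests, $\mathrm{opt}(\sigma)$ is the largest total value of a subsequence that can be placed feasibly.

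In the *online problem* for $\Pi$, requests arrive one at a time in any order. Each must be rejected or accepted with an option, immediately and permanently. Time plays no role. A *$k$-mixture* is an online algorithm that chooses uniformly among $k$ deterministic algorithms.

In the *real-time problem* for $\Pi$, the input is a finite set of jobs. Job $J_j$ has a request $q_j$, a release time $r_j$, a processing time $p_j>0$ and a deadline $d_j$. It becomes known at its announcement time $a_j\le r_j$. Its *slack* is $d_j-r_j-p_j\ge0$, and it is an *interval* if its slack is zero.

A schedule gives some of the jobs an option and a start time $s_j\in[r_j,d_j-p_j]$. Such a job runs with that option throughout $[s_j,s_j+p_j)$ and earns $w_j=v(q_j)f(p_j)$. At every moment, the placements of the running jobs must be feasible. We write $OPT$ for the largest total weight of a schedule. Weights are *proportional* if $f(p)=p$, and *C-Benevolent* if $f$ is increasing and convex with $f(0)=0$.

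Following [5, 15], an instance has *$t$-advance-notice* if $r_j-a_j\ge tp_j$ for every job. Borodin, He and Mottu [5] ask for which other real-time problems such notice makes preemption unnecessary. Our main results are as follows.

- **A general reduction (Theorem 4).** Every $1/c$-competitive online algorithm yields a randomized non-preemptive algorithm for intervals with $t$-advance-notice, $0<t\le1$. Its ratio is $\Omega(1/(c\log(2/t)))$ for proportional weights and $\Omega(t/c)$ for C-Benevolent weights. For $k$-mixtures we allow arbitrary slack, with $c+k$ in place of $c$. For them, slack at least $tp_j$ also works without any notice (Corollary 5).

- **The reduction is optimal (Theorem 6).** For every positive integer $c$ and every $0<t\le1$, each of the two bounds is tight up to an absolute constant for some packing system.

- **Notice compares well with preemption (Theorems 7 and 8).** Consider proportional intervals, measured against an optimum that may rearrange its jobs at every instant. For every system, 1-advance-notice comes within a factor 9 of the best worst-case ratio obtainable with boundedly many preemptions per job, even offline. Conversely, there are systems with $c=1$ on which revoking and restarting, without notice, give arbitrarily small ratios against $OPT$.

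- **Deterministic call admission (Theorems 9 and 10).** With small bandwidths, proportional weights, routes of at most $D$ links, and values per unit of bandwidth in $[1,F]$, the optimal non-preemptive ratio with $t$-advance-notice is $\Theta(1/\log(2DF/t))$. A deterministic algorithm attains it.

## 2 Related Work

**Convention: competitive ratios are at most 1.** All guarantees are strict, randomized algorithms face an oblivious adversary, and logarithms are base 2. We do not restrict running time.

**Interval Selection and Throughput.** Let $\Delta$ be the ratio of the largest to the smallest processing time. Without notice or preemption, a factor $\Omega(\log\Delta)$ is lost even for proportional intervals on one machine (Lipton and Tomkins [14]). With revoking, Woeginger [17] obtains ratio $1/4$ for C-Benevolent intervals. Canetti and Irani [6] show that randomization and preemption together do not give a constant ratio for arbitrary weights.

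Mottu [15] and Borodin, He and Mottu [5] introduce advance notice. On one machine they obtain the deterministic ratio $1/5$ for proportional weights when $t\ge1/2$. For $t<1$ they show that no positive deterministic ratio holds across all C-Benevolent functions. Slack proportional to the processing time is known to help on one machine and on identical machines [10, 12].

**Packing with Durations.** The call admission bounds of Awerbuch, Azar and Plotkin [1] and of Awerbuch, Bartal, Fiat and Rosén [2] deteriorate with $\log\Delta$. Ekbatani, Feng, Kash and Niazadeh [8] determine the optimal logarithmic dependence for servers of large capacity. Preemption removes the dependence on durations on a line or a single link [3, 9]. We know of no earlier reduction that removes it for general packing systems.

**Techniques.** Our grids are a form of the shifted dyadic lattices of harmonic analysis [13], and choosing one at random follows the classify-and-select method [2]. Rolling back an insertion-only algorithm along a hierarchy of time intervals is familiar from dynamic algorithms with known deletion times [16]. As in [5], we handle slack by charging each job that the algorithm completes to itself.

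The negative results use doubling sequences of jobs as in [7, 14]. They also use choices whose correctness is revealed only later, as for online independent sets [11]. Section 6 uses the exponential prices of [1].

## 3 Real-Time Packing with Advance Notice

An online algorithm cannot forget an arbitrary request, but it can be rolled back to forget its most recent ones. We therefore enlarge the jobs until they arrive and depart in stack order. Advance notice is what allows a job to be enlarged to the left.

### 3.1 Offers and Hulls

Fix a positive integer $h$ and put $N=2h+1$. For integers $\ell$ and $m$, define the *cell*
$$C(\ell,m)=[\,m2^\ell,\ (m+N)2^\ell\,).$$
Its *level* is $\ell$ and its *colour* is $m2^\ell \bmod N$. The colour is defined for negative $\ell$ too, because 2 is invertible modulo $N$.

**Observation 1.** *The cells of one colour and one level partition the real line. For a fixed colour, the partition at each level refines the partitions at all higher levels.*

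*Proof.* Fixing the colour and the level fixes $m$ modulo $N$. The two halves of $C(\ell,m)$ are $C(\ell-1,2m)$ and $C(\ell-1,2m+N)$, and both have its colour. ∎

**Definition 1.** An *offer* for $J_j$ is a start time $s\in[r_j,d_j-p_j]$ together with a half-open interval $H\supseteq[s,s+p_j)$, called its *hull*.

**Lemma 2.** *Let $0<t\le1$. Each job with $t$-advance-notice can be given a finite set of offers, each in one of $M$ classes and determined by that job alone, so that:*

1. *Every hull of $J_j$ begins after $a_j$ and has length at most $3p_j$.*
2. *For every $s'\in[r_j,d_j-p_j]$, some hull of $J_j$ contains $[s',s'+p_j)$. A job with zero slack has exactly one offer.*
3. *Any two hulls in one class are nested or disjoint.*

*This is possible with $M=M_P:=3\lceil\log(3/t)\rceil$. It is also possible with $M=M_C:=2\lceil1/t\rceil+1$ and the following additional property:*

4. *If one hull strictly contains another in its class, then its job is longer.*

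*Proof.* Given $h$, choose $\ell$ so that $h2^\ell\le p_j<h2^{\ell+1}$. Make one offer for each $m$ such that $[m2^\ell,(m+1)2^\ell)$ meets $[r_j,d_j-p_j]$. Its start time $s$ is the first point of this intersection. Every $s'$ in the intersection satisfies
$$s'+p_j<(m+1+2h)2^\ell,$$
so $[s',s'+p_j)\subseteq C(\ell,m)$. This cell has length $(2h+1)2^\ell\le3p_j$.

For $M_C$, take $h=\lceil1/t\rceil$. The hull is $C(\ell,m)$ and the class is its colour. The hull begins less than $2^\ell\le tp_j$ before $s$, hence after $a_j$. Observation 1 gives property 3. A strictly larger hull has a higher level, which gives property 4.

For $M_P$, take $h=1$ and $K=\lceil\log(3/t)\rceil$. Among the cells of level $\ell-K$ with the colour of $C(\ell,m)$, let $C'$ be the one containing $s$. The hull extends from the left end of $C'$ to the right end of $C(\ell,m)$. The class consists of the colour and $\ell\bmod K$. The hull begins at or before $s$, by less than $3\cdot2^{\ell-K}\le tp_j$, so properties 1 and 2 hold.

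For property 3, consider two hulls in one class. If their levels agree, they are disjoint or have the same right end. Otherwise their levels are $\ell$ and $\ell'\le\ell-K$. The first hull is then a union of cells of level $\ell-K$ in their common colour, and the second lies within one cell of that level and colour. ∎

### 3.2 The Algorithm

Let $A$ be an online algorithm, and let $A_\omega$ be the deterministic algorithm obtained by fixing its random choices $\omega$. For a $k$-mixture, $\omega\in\{1,\dots,k\}$.

Order the offers by the left ends of their hulls. Break ties in favour of the longer hull, then the longer job, and then by the order of announcement. By property 1, this order can be followed in real time.

> **Algorithm 1: Replay($A$)**
>
> 1. Choose a class $i$ uniformly at random, and independently draw $\omega$. All jobs are initially *open*.
> 2. Consider the offers of class $i$ in order, each at the left end $y$ of its hull. If its job $J_j$ is open, *present* the offer as follows.
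>    - (a) Let $\sigma$ list, in order, the requests of the previously presented offers whose hulls contain $y$.
>    - (b) Run $A_\omega$ from scratch on $\sigma$ followed by $q_j$. If it accepts this last request, schedule $J_j$ at the offered start time with the option it chose.
>    - (c) If $A$ is a $k$-mixture and any of $A_1,\dots,A_k$ accepts the last request of this sequence, *close* $J_j$.

We use Replay in two cases: the instance consists of intervals, or $A$ is a $k$-mixture. In both cases a job is scheduled at most once. In both cases, **the set of presented offers does not depend on $\omega$**. This is why step (c) consults all $k$ algorithms, and it lets us use a guarantee against an oblivious adversary.

Fix a class $i$, and write $ALG_i$ for the weight that Replay earns with that class. Let $\sigma_x$ be the sequence of all presented offers whose hulls contain the time $x$. We identify it with its sequence of requests. Put $u_j=w_j/p_j$, and let $U_i(x)$ be the sum of $u_j$ over the offers that $A_\omega$ accepts on input $\sigma_x$.

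**Lemma 3.** *Use the $M_P$ classes with proportional weights, or the $M_C$ classes with C-Benevolent weights. Then Replay produces a feasible schedule, and*
$$\int U_i(x)\,dx\le3\,ALG_i. \tag{1}$$
*Suppose that $A$ is $1/c$-competitive. If $X$ is a set of jobs that have offers in $\sigma_x$ and can be placed feasibly together, then*
$$\sum_{J_j\in X}u_j\le c\,\mathbb E[U_i(x)]. \tag{2}$$

*Proof.* Consider a presented offer whose hull $H$ has left end $y$. An earlier hull that contains a point of $H$ also contains $y$, since it begins no later than $y$. An earlier hull that contains $y$ contains all of $H$, by property 3 and the tie-breaking rule. Thus, for every $x\in H$, the sequence in step (a) is exactly the part of $\sigma_x$ preceding this offer.

It follows that Replay's decisions on the offers of $\sigma_x$ are those of a single run of $A_\omega$ on $\sigma_x$. The jobs running at $x$ are among those accepted in this run, so their placements are feasible. An accepted offer contributes $u_j|H|\le3w_j$ to the integral, which proves (1).

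For (2), let $g(p)=f(p)/p$, so that $u_j=v(q_j)g(p_j)$. The numbers $g(p_j)$ are nonincreasing along $\sigma_x$. For proportional weights they are constant. For C-Benevolent weights, $g$ is nondecreasing, and the lengths along $\sigma_x$ are nonincreasing by property 4 and the tie-breaking rule.

Hence, for each $\theta\ge0$, the offers with $g(p_j)>\theta$ form a prefix of $\sigma_x$. This prefix does not depend on $\omega$, so the guarantee of $A$ gives
$$\sum_{J_j\in X:\ g(p_j)>\theta}v(q_j)\ \le\ c\,\mathbb E\Big[\sum_{\text{accepted in }\sigma_x:\ g(p_j)>\theta}v(q_j)\Big].$$
Integrating over $\theta$ proves (2). ∎

For an interval instance with proportional weights, define
$$FLUID=\int \mathrm{opt}\big((q_j: r_j\le x<d_j)\big)\,dx.$$
This is the profit of an offline scheduler that may rearrange all jobs at every instant and is paid for partial work. In particular, $FLUID\ge OPT$.

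**Theorem 4.** *Let $A$ be a $1/c$-competitive online algorithm for a packing system, and let $0<t\le1$. Take $M=3\lceil\log(3/t)\rceil$ for proportional weights, or $M=2\lceil1/t\rceil+1$ for any C-Benevolent weights. On instances with $t$-advance-notice, the non-preemptive algorithm Replay($A$) has competitive ratio at least*

- *$\dfrac1{3cM}$ on intervals, and*
- *$\dfrac1{(3c+k)M}$ for arbitrary slack, if $A$ is a $k$-mixture.*

*For proportional intervals, the first guarantee also holds against $FLUID$.*

*Proof.* Fix an optimal schedule. By property 2, each of its jobs has an offer whose hull contains the job's execution interval. Assign the job to the class of that offer, and let $OPT_i$ be the weight assigned to class $i$.

For intervals, every offer of class $i$ is presented when class $i$ is chosen. Apply (2) to the jobs assigned to class $i$ that the optimum runs at time $x$. Integrating over $x$ and using (1) gives
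$$OPT_i\le3c\,\mathbb E[ALG_i].$$

For a $k$-mixture, the same argument bounds the weight of the assigned jobs that are never closed, since all their offers of class $i$ are presented. Each closed job is scheduled for at least one value of $\omega$. The closed jobs therefore weigh at most $k\,\mathbb E[ALG_i]$, and
$$OPT_i\le(3c+k)\,\mathbb E[ALG_i].$$

Summing over $i$ proves both ratios, because Replay earns $\frac1M\sum_i\mathbb E[ALG_i]$ in expectation.

For $FLUID$, take an optimal set of jobs at each time $x$ and split it according to the classes of their unique offers. By (2), its value is at most $c\sum_i\mathbb E[U_i(x)]$. Now integrate and apply (1). ∎

### 3.3 Consequences

A scheduler can create notice by delaying jobs. This gives a result in the standard real-time model.

**Corollary 5.** *Let $0<t\le1/2$. Suppose that each job becomes known only at its release and has slack at least $tp_j$. If the system has a $1/c$-competitive $k$-mixture, then there is a randomized non-preemptive algorithm with ratio $1/((6c+k)M)$, for the weights and values of $M$ in Theorem 4.*

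*Proof.* Replace $r_j$ by $r_j+tp_j$ and run Replay. Suppose that the original optimum starts $J_j$ at $s^*$. Then $s'=\max\{s^*,r_j+tp_j\}$ is a valid start in the modified instance, so some hull contains $[s',s^*+p_j)$. This interval is at least half of the original execution interval. Repeating the proof of Theorem 4 with these subintervals replaces $3c$ by $6c$. ∎

At $t=1$ we can take $M=3$. The following ratios then hold for arbitrary slack and all C-Benevolent weights. Requests have value 1 unless stated otherwise.

| System | Online algorithm | Ratio with 1-advance-notice |
|---|---|---|
| Machines, with an eligible set for each job | Greedy: $c=2$, $k=1$ | $1/21$ |
| Intersection of $m$ matroids, or disjoint bundles of at most $m$ items | Greedy: $c=m$, $k=1$ | $1/(9m+3)$ |
| One link, arbitrary bandwidths, value equal to bandwidth | $c=k=2$ [4] | $1/24$ |
| Edge-disjoint paths in an $n$-node tree | $c,k=O(\log n)$ [2] | $\Omega(1/\log n)$ |

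*Remark.* On one machine, $c=k=1$. Theorem 4 therefore gives ratio $\Omega(t)$ for every C-Benevolent function, without knowledge of the function. The deterministic impossibility result of [5] for $t<1$ is thus overcome by one random choice among $O(1/t)$ classes. That result also shows that Theorem 4 cannot be made deterministic in full generality.

## 4 A Matching Negative Result

One might hope that the losses caused by the packing system and by short notice add rather than multiply. In general they multiply.

**Theorem 6.** *Let $c$ be a positive integer and $0<t\le1$. For each bound below, there is a packing system with a $1/c$-competitive $c$-mixture on which every randomized non-preemptive algorithm for intervals with $t$-advance-notice has ratio*

- *$O(1/(c\log(2/t)))$ for proportional weights, or*
- *$O(t/c)$ for a suitable C-Benevolent function $f(p)=p^\alpha$.*

*Proof.* For the first bound, let $K=\max\{1,\lfloor\log(1/(4t))\rfloor\}$ and $\alpha=1$. For the second, let $K=\max\{1,\lfloor1/(8t)\rfloor\}$ and $\alpha=K$. In both cases $f(p)=p^\alpha$. We give a random instance with $\mathbb E[OPT]\ge c(K+1)/2$ on which every deterministic algorithm earns at most 6 in expectation. Averaging over an algorithm's random choices then proves the theorem.

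**Ladders.** A ladder has potential jobs $0,\dots,K-1$, called *rungs*. Rung $i$ has length $p_i=2^{i/\alpha}$. Put $r_0=0$, $r_i=r_{i-1}+2tp_i$ and $a_i=r_i-tp_i$.

By the choice of $K$, all releases lie in $[0,1/2]$, so every rung contains $[1/2,1)$. All announcements occur at or after time $-1$, and $a_i>r_{i-1}$.

Rung 0 always appears. For $i\ge1$, rung $i$ appears if rung $i-1$ appears and an independent fair sign $\xi_i$ equals $+1$. If $I$ is the last rung to appear, then $\mathbb E[2^I]=(K+1)/2$.

**Rounds.** There are $c$ *types* of machines. For type $\gamma\in\{1,\dots,c\}$, put $\lambda_\gamma=16^{-\gamma}$ and cut $[0,1)$ into *rounds* of length $\lambda_\gamma$. Each round has $n=c^22^K$ machines of its own. Each machine receives an independent ladder, scaled by $\lambda_\gamma$ and shifted to the beginning of the round.

A request of type $\gamma$ has value $\lambda_\gamma^{1-\alpha}/n$, so rung $i$ has weight $2^i\lambda_\gamma/n$. Let $R$ be the set of all potential rungs, and put $W=c|R|$.

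**The system.** A request specifies a rung $j\in R$ and a partial function $\kappa$ from $R$ to $\{1,\dots,W\}$. Its options are $1,\dots,W$. A multiset of placements is feasible if both of the following hold:

- No two placements use the same machine.
- Whenever $(j,\kappa,o)$ and $(j',\kappa',o')$ have different types and $\kappa'(j)$ is defined, we have $o=\kappa'(j)$.

For one type, accepting the first request on every machine is optimal. Doing this for a uniformly random type is a $1/c$-competitive $c$-mixture.

In our instance, draw an independent uniform *key* $\theta(j)\in\{1,\dots,W\}$ for each $j\in R$. The function $\kappa$ of a job lists the keys of all potential rungs whose release times are strictly before that job's announcement. The optimum can take the last rung of every ladder, using its key as its option. This gives $\mathbb E[OPT]\ge c(K+1)/2$.

**Few rounds can be used.** An algorithm must choose the option of $j$ before receiving any information about $\theta(j)$. With probability at least $1-|R|/W=1-1/c$, it never chooses the correct key. Assume for now that this happens.

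Call a round *used* if the algorithm starts one of its jobs. Give the round $[y,y+\lambda)$ the *mark* $[y+5\lambda/8,\,y+7\lambda/8)$. We claim that the marks of used rounds are disjoint.

Otherwise, the mark of a used round $[y,y+\lambda)$ meets another used round of length $\lambda'\le\lambda/16$. A job $j$ accepted from the first round is released by $y+\lambda/2$ and runs throughout $[y+\lambda/2,y+\lambda)$. A job accepted from the second round is announced after
$$y+5\lambda/8-2\lambda'\ge y+\lambda/2,$$
and it starts before $y+\lambda$. It therefore overlaps $j$ and requires $j$ to use its key, which is a contradiction.

The used rounds thus have total length at most 4. Their total length never exceeds $c$, so without our assumption its expectation is at most 5.

**A used round earns little.** Fix a round of length $\lambda$. For its machine $m$, let $B_{m,i}$ indicate that rung $i-1$ appears and that the algorithm starts none of the rungs $0,\dots,i-1$. Define
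$$Z_m=1+\sum_{i=1}^{K-1}B_{m,i}\,2^{i-1}\xi_{m,i}.$$
Then $Z_m\ge0$, and $Z_m=2^i$ if the algorithm starts rung $i$. Let $Z$ be the average of the $Z_m$. The round earns at most
$$\lambda Z\,\mathbf 1[\text{used}]\le\lambda\,\mathbf 1[\text{used}]+\lambda|Z-1|.$$

Since $a_i>r_{i-1}$, the indicator $B_{m,i}$ is determined before $\xi_{m,i}$ is revealed. When the signs are ordered by announcement time, the terms $B_{m,i}2^{i-1}\xi_{m,i}$ are therefore martingale differences. They have mean zero and are uncorrelated. As $\mathbb E[B_{m,i}]\le2^{-(i-1)}$, we obtain
$$\mathbb E[(Z-1)^2]\le2^K/n=1/c^2.$$

Hence $\mathbb E|Z-1|\le1/c$. The lengths of all rounds sum to $c$, so the expected total profit is at most $5+1=6$. ∎

## 5 Advance Notice versus Preemption

Throughout this section, jobs are intervals and weights are proportional.

### 5.1 Bounded Preemption Cannot Beat the Online Ratio against $FLUID$

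Theorem 6 concerns particular systems. Against $FLUID$, Theorem 4 has a converse for every system.

**Definition 2.** A *$b$-schedule* cuts the interval of each job into at most $b+1$ subintervals. On each of them the job has a constant *status*: it is off, or it runs with one option. The running placements must always be feasible. Job $J_j$ earns $v(q_j)$ per unit of time that it runs, even if it does not complete.

**Theorem 7.** *Fix a packing system, an integer $b\ge0$ and $\rho>0$. Suppose that every instance has a $b$-schedule, possibly chosen offline, that earns at least $\rho\cdot FLUID$. Then the system has a $\rho$-competitive randomized online algorithm. Consequently, with 1-advance-notice, a non-preemptive real-time algorithm earns at least $(\rho/9)\,FLUID$ in expectation.*

*Proof.* Let $\Sigma$ be a finite set of request sequences, each with at most $n$ requests and total value at most $V$. Let $\pi$ be a distribution on $\Sigma$. Write $\pi(q\mid\tau)$ for the probability that the next request is $q$, given the prefix $\tau$. The remaining probability is that of stopping at $\tau$.

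Fix an integer $L$. We lay out $\pi$ in time, beginning with $[0,1)$ as the *block* of the empty prefix. In a block $B$ of prefix $\tau$, choose disjoint subintervals of lengths $\pi(q\mid\tau)|B|$, one for each $q$ of positive probability. Make the subinterval for $q$ a job with request $q$. Cut it into $L$ equal blocks of prefix $\tau q$, and continue recursively.

For a uniformly random $x\in[0,1)$, the jobs containing $x$, from outermost to innermost, form a sequence with distribution $\pi$. Thus $FLUID=\mathbb E_\pi[\mathrm{opt}]$. Let $S$ be a $b$-schedule earning at least $\rho\cdot FLUID$.

Define an online algorithm that keeps a current block, initially $[0,1)$. On request $q$, it finds the job for $q$ in the current block and moves to a uniformly random one of that job's $L$ blocks. If the job's status in $S$ is constant on the new block, the algorithm copies that status. Otherwise it *fails* and rejects this and all later requests, although it continues to move between blocks. On a request of probability zero, it rejects everything from then on.

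All copied statuses hold simultaneously on the current block, so the algorithm is feasible. A job's status is nonconstant on at most $b$ of its blocks, so the failure probability is at most $nb/L$.

Draw the input from $\pi$. Afterwards, choose $x$ uniformly from the part of the final block that was not given to further jobs. By construction, $x$ is uniform on $[0,1)$. Unless the algorithm fails, its profit equals the rate at which $S$ earns at $x$. Its expected profit is therefore at least
$$\rho\,\mathbb E_\pi[\mathrm{opt}]-nbV/L.$$

There are only finitely many deterministic algorithms on the prefixes of $\Sigma$. Letting $L\to\infty$ shows that one of them earns at least $\rho\,\mathbb E_\pi[\mathrm{opt}]$. Since $\pi$ was arbitrary, the minimax theorem gives a randomized algorithm that is $\rho$-competitive on every sequence in $\Sigma$.

Finally, describe a randomized algorithm by its distribution over feasible answers to each request after each history. These descriptions form a product of finite-dimensional simplices, which is compact. Being $\rho$-competitive on one sequence is a closed condition, and we have shown that every finite family of these conditions can be met. Hence all can be met at once.

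The last assertion of the theorem is Theorem 4 with $M=3$. ∎

### 5.2 Revoking and Restarting Cannot Replace Advance Notice

With revoking or restarting, an algorithm may abort a running job, and only completed jobs earn their weight. For intervals the two models coincide. Neither admits an analogue of Theorem 4.

**Theorem 8.** *For every integer $m\ge2$, there is a packing system with a deterministic 1-competitive online algorithm on which every randomized real-time algorithm with revoking or restarting, but without notice, has ratio at most $27/m$ against $OPT$.*

*Proof.* For each level $i=1,\dots,m$ there are $m^i$ machines. A request specifies a machine and a *name* in $\{1,\dots,W\}$. At level $i$ its value is $m^{-i}$. An option is a *roster*: a partial function from machines to names that maps the request's machine to the request's name. Placements are feasible if their machines are distinct and their rosters form a chain under inclusion.

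The online algorithm accepts the first request for each machine. Its roster lists all requests accepted so far, including the new one. This algorithm is optimal.

Let $T=m^{m+1}$, $n=mT$ and $W=n+mn^3$. For each $\tau=0,\dots,T-1$ and each level $i$, release a job of length $m^i$ at time $\tau+i/(m+1)$, on machine $\tau\bmod m^i$ of that level. Give the $n$ jobs distinct names uniformly at random.

Every job has weight 1, and the jobs on a machine are consecutive and disjoint. Hence $FLUID=mT$. Theorem 4, applied with all jobs known in advance, shows that $OPT\ge mT/9$.

Fix a deterministic algorithm without notice. The probability that some job runs with a roster containing the name of a later job is at most $n^3/(W-n)=1/m$. Assume that this does not happen.

Call a completed job $J$ *pinned* if a completed job $J'$ of a higher level starts while $J$ is running. Their rosters are comparable, and the roster of $J$ does not contain the name of $J'$. Thus the roster of $J'$ extends that of $J$, and maps the machine of $J$ to the name of $J$. No other job on that machine can run together with $J'$.

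Since $J'$ is at least $m$ times as long as $J$, none of the next $m-1$ jobs on the machine of $J$ is completed. The number of jobs on each machine is a multiple of $m$. At most a $1/m$ fraction of all jobs, that is, at most $T$ jobs, are therefore pinned.

The jobs released in $(\tau,\tau+1)$ overlap and arrive in increasing order of level. Among those completed, all but the last are pinned. So at most $T$ completed jobs are not pinned.

The expected profit is at most $2T+n/m=3T$. Averaging over the random choices of a randomized algorithm completes the proof. ∎

## 6 Deterministic Call Admission with Advance Notice

We now consider links $e$ with capacities $U_e$. A request has a bandwidth $b>0$ and a value in $[b,Fb]$. Its options are routes, each a nonempty set of at most $D$ links. Placements are feasible if they respect the capacities, and weights are proportional. For small bandwidths, randomization is unnecessary and the two losses add.

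### 6.1 A Positive Result for Small Bandwidths

**Theorem 9.** *Let $0<t\le1$ and $\mu=(14DF/t)^4$. Suppose that $b\le U_e/\log\mu$ for every request and every link on one of its routes. With $t$-advance-notice and arbitrary slack, there is a deterministic non-preemptive algorithm with ratio $1/(1+4\log\mu)$.*

*Proof.* Let $\lambda_e(x)$ be the fraction of link $e$ reserved so far for time $x$. Define its price by $y_e(x)=\mu^{\lambda_e(x)}-1$.

Until it is accepted, job $J_j$ is examined at the times $\tau=r_j+(i-t)p_j$, for $i=0,1,\dots$. An examination considers all routes $P$ and all valid start times $s\in[\tau+tp_j,\ \tau+(t+1)p_j]$. The algorithm makes a reservation if some such pair fits within the capacities and satisfies
$$b_j\sum_{e\in P}\int_s^{s+p_j}y_e(x)\,dx\le Dw_j. \tag{3}$$

Let $\Phi=\sum_eU_e\int y_e(x)\,dx$. Since $2^z-1\le z$ for $z\in[0,1]$, a reservation increases $\Phi$ by at most
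$$b_j\log\mu\sum_{e\in P}\int_s^{s+p_j}(y_e(x)+1)\,dx\le2Dw_j\log\mu.$$
The final value of $\Phi$ is therefore at most $2D\log\mu\cdot ALG$.

Consider a job $J_j$ of the optimum that is never accepted. Its optimal route and start time were considered at some examination time $\tau$ and refused.

**Case 1: inequality (3) failed.** Prices never decrease, and the optimum respects the capacities. Summing the failed inequalities shows that all jobs in this case together weigh at most $\Phi/D$.

**Case 2: the job did not fit.** Then $\lambda_e(x)>1/2$ held at time $\tau$, for some link $e$ of the optimal route and some $x$ in the optimal execution interval. Assign the job to $e$.

Every job $J_h$ contributing to this load was accepted by time $\tau$, so it ends by $\tau+3p_h$. It also ends after $x\ge\tau+tp_j$. Thus $p_h>tp_j/3$, and $J_h$ covers at least one of $[x-tp_j/6,\,x]$ and $[x,\,x+tp_j/6]$. On one of these two intervals, the load is at least $1/4$ throughout.

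Let $Z_e$ be the set of times at which the final load of $e$ is at least $1/4$. The component $I$ of $Z_e$ containing $x$ has length at least $tp_j/6$. The optimal execution of $J_j$ therefore lies within distance $6|I|/t$ of $I$.

Consequently, the optimum runs all jobs assigned to $e$ within a set of times of measure at most $13|Z_e|/t$. They all use $e$, so their total weight is at most $13FU_e|Z_e|/t$. On $Z_e$ we have $y_e\ge\mu^{1/4}-1\ge13DF/t$. Summing over links, the jobs in this case also weigh at most $\Phi/D$.

The remaining jobs of the optimum are accepted by the algorithm. Hence
$$OPT\le ALG+2\Phi/D\le(1+4\log\mu)\,ALG. \qquad ∎$$

### 6.2 A Matching Negative Result

**Theorem 10.** *Let $D,F\ge1$ and $0<t\le1$. Every randomized non-preemptive call admission algorithm with $t$-advance-notice has ratio $O(1/\log(2DF/t))$, even for intervals with arbitrarily small bandwidths on a line.*

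*Proof.* We prove the bounds $O(1/\log(2/t))$ and $O(1/\log(2DF))$ separately. In each case it suffices to consider a deterministic algorithm on a random instance.

First take one link of capacity 1 and the ladder of Theorem 6 with $\alpha=1$. Replace each rung by small calls of total bandwidth 1, each with value equal to its bandwidth. Let $z_i$ be the bandwidth accepted from rung $i$ if it appears. Then $\sum_i z_i\le1$, so the expected profit is $\sum_i2^{-i}2^iz_i\le1$. The expected optimum is $(K+1)/2=\Omega(\log(2/t))$.

Next put $d=\lfloor\log D\rfloor$ and $L=1+d+\lfloor\log F\rfloor$. Take a line of $2^d$ links of capacity 1. A *batch of stage $i$*, for $0\le i<L$, consists of small calls that share a time interval and fill every link. For $i\le d$, their routes are the $2^i$ equal parts of the line and their values equal their bandwidths. For $i>d$, their routes are single links and their values are $2^{i-d}$ times their bandwidths. A full batch earns $2^i$ per unit of time.

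Begin with a batch of stage 0 on $[0,1)$. Each batch below the last stage has children with probability $1/2$, independently. The children are batches of the next stage that tile the last $1-1/(2L)$ fraction of its interval. They are short enough to be announced after their parent starts. Accepting all childless batches gives
$$\mathbb E[OPT]\ge\sum_{i=0}^{L-1}2^{-i-1}\,2^i\Big(1-\frac1{2L}\Big)^i\ge\frac L4.$$

To bound the algorithm, divide the earnings of each call equally among its links. Fix a link and a time $x$. Condition on all coins except those of the potential batches containing $x$. The stage-$i$ batch containing $x$, if there is one, appears with probability $2^{-i}$.

If it appears, the algorithm gives it a fixed share $z_i$ of the link, because the decision precedes the announcement of its children. Again $\sum_i z_i\le1$. The link's expected earning rate at $x$ is therefore at most $\sum_i2^{-i}2^{i-d}z_i\le2^{-d}$. Summing over links and integrating over time gives $\mathbb E[ALG]\le1$. ∎

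## 7 Conclusion

For intervals with proportional or C-Benevolent weights, a constant amount of advance notice makes every packing problem no harder, up to a constant factor, than its online version without time. For uniform mixtures of few deterministic algorithms, this extends to arbitrary slack, and slack can supply the notice. The worst-case cost of short notice is a factor $\Theta(\log(2/t))$ for proportional weights and $\Theta(1/t)$ for C-Benevolent weights.

Three questions remain open. Replay chooses a random class even when the online algorithm is deterministic; can this be avoided for proportional weights, as it can for call admission with small bandwidths? For arbitrary slack, is the dependence on $k$ necessary? Finally, Theorem 7 characterizes each system against $FLUID$; is there a comparable characterization against $OPT$?
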